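# Shrinkage Estimation for the Diagonal Exponential Families under Partially Known Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type of a diagonal multivariate natural exponential family specifies each variance as a function of the corresponding mean, but leaves the correlations open. We ask how much must be known about the correlations for Stein's phenomenon to occur under squared error loss. Suppose that the absolute correlation along each edge $e$ of a graph is at most $\rho_e<1$, and that nothing is known about the other pairs. In the normal case, we prove that the observation is inadmissible if some odd cycle satisfies $\sum\arcsin\rho_e<\pi/2$, and that the constant is sharp for every odd cycle. When all the bounds are zero, the observation is admissible if and only if the graph is bipartite. In the Poisson case any two adjacent edges suffice for inadmissibility, and in the gamma case one edge suffices to improve on the best multiple of the observation, whatever the bounds may be. In particular, for two independent vectors of length at least two with arbitrary unknown internal dependence, Stein's phenomenon always occurs in the Poisson case and never in the normal case.

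## 1 Introduction

For independent coordinates, the dimension at which shrinkage first improves on the usual estimator of a mean is well understood. It is three for normal variables (Stein, 1956; James and Stein, 1961), three for Poisson variables (Peng, 1975; Hudson, 1978), and two for gamma variables (Berger, 1980; Das Gupta, 1986).

Siapoutis, Richards and Sriperumbudur (2020) studied shrinkage for $n$ independent vectors from the diagonal families of Bar-Lev et al. (1994). Their estimators use only the diagonals of the covariance matrices, so the dependence within each vector may be unknown. They considered asymptotic optimality as $n\to\infty$ and compared their estimators with the observation by simulation. Their model raises a finite-sample question: *how much must be known about the dependence before a single estimator can improve on the usual one for every distribution consistent with that knowledge?*

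In this article, the knowledge is described by a graph $H$ on the $d$ coordinates, with a correlation bound $\rho_e<1$ on each edge. We obtain the following answers.

* In the normal case, an odd cycle with $\sum\arcsin\rho_e<\pi/2$ implies inadmissibility. The condition is also necessary when all the bounds are zero, and for arbitrary bounds on a class of graphs that contains all cycles.
* In the Poisson case, a vertex of degree two implies inadmissibility. For connected $H$, the observation is inadmissible if and only if $d\ge3$.
* In the gamma case, one edge implies that the best multiple of the observation is inadmissible. For connected $H$, this occurs if and only if $d\ge2$.

The closest earlier result for the normal family is due to Bock (1975). It shows that James–Stein shrinkage succeeds when the trace of the covariance matrix exceeds twice its largest eigenvalue. Brown (1975) obtained a similar condition for incompletely specified losses, and Fathi et al. (2022) developed related conditions for non-Gaussian noise. On an odd cycle of length $m$ with a common bound $\rho$, the eigenvalue condition fails once $\rho>\sin^2(\pi/2m)$. We show that the true threshold is $\sin(\pi/2m)$. The results of Berger et al. (1977) and Chételat and Wells (2012) allow an arbitrary unknown covariance matrix, but require an independent Wishart estimate of it, which is not available here.

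For counts, Tsui (1986) treated dependent models such as the negative multinomial, and Stoltenberg and Hjort (2020) studied independent Poisson variables under other losses. We know of no earlier domination result for Poisson vectors with unknown common shocks, or for unrestricted gamma means with an unknown correlation. Our Poisson estimator borrows the harmonic sums of Peng (1975). Our admissibility argument uses the method of Blyth (1951), in the form given by Brown and Hwang (1982).

We do not settle the normal case for every graph with positive bounds, the Poisson case when $d\ge3$ and no two edges meet, or the gamma case without edges. The normal improvement is explicit when the bounds on the cycle are zero, and is otherwise obtained by duality. We have not optimized the amount of risk saved.

Section 2 defines the models. Sections 3, 4 and 5 treat the normal, Poisson and gamma families, and the longer calculations are collected in the Appendix.

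## 2 The diagonal families with partially known dependence

We observe $Y\in\mathbb R^d$ and estimate $\theta=E(Y)$ under the loss $\|\delta-\theta\|^2$. For $T\subseteq\{1,\dots,d\}$, let $1_T$ be the indicator vector of $T$. We consider three types of distribution.

* *Normal:* $Y\sim N_d(\theta,R)$, where $R$ is a nonsingular correlation matrix.
* *Poisson:* $Y=\sum_{T\neq\emptyset}X_T1_T$, where the $X_T$ are independent Poisson variables with means $c_T\ge0$, and every $\theta_j>0$.
* *Gamma:* $E e^{-\langle s,Y\rangle}=\big(\sum_Tc_T\prod_{j\in T}s_j\big)^{-\lambda}$ near $s=0$, where $c_\emptyset=1$, every $c_{\{j\}}>0$, and $\lambda>0$ is known.

Each type is preserved by passing to a subvector.

Let $H$ be a graph on $\{1,\dots,d\}$, with a number $\rho_{jk}\in[0,1)$ on each edge. The *model* of a given type consists of all distributions of that type for which
$$|\mathrm{Corr}(Y_j,Y_k)|\le\rho_{jk}\quad\text{for every edge }jk.$$
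An estimator is *inadmissible* if another estimator has no larger risk throughout the model and smaller risk somewhere in it. Since the loss is additive, it is enough to find an improvement on a subvector.

The *row model* of Siapoutis et al. (2020) consists of $n$ independent vectors of length $p$. For the normal and Poisson types, uncorrelated rows are independent. For these types, the row model is therefore the case in which $d=np$, $H$ is the complete $n$-partite graph, and all the bounds are zero.

We will use the elementary identity
$$E\|Y-af(Y)-\theta\|^2-E\|Y-\theta\|^2=a^2E\|f(Y)\|^2-2aE\langle f(Y),Y-\theta\rangle.\tag{2.1}$$

## 3 Shrinkage estimation for the normal family

Call an orientation of $H$ *balanced* if, along every cycle, the numbers of forward and backward edges differ by at most one. Bipartite graphs have such orientations, as do graphs in which no two cycles share an edge. Gerards (1994) characterized all the graphs that have one.

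**Theorem 3.1.** *Consider the normal model.*

*(i) If $H$ contains a cycle $C$ of odd length such that*
$$\sum_{e\in C}\arcsin\rho_e<\frac\pi2,\tag{3.1}$$
*then $Y$ is inadmissible.*

*(ii) If $H$ has a balanced orientation and no odd cycle satisfies (3.1), then $Y$ is admissible.*

The following consequences are immediate.

**Corollary 3.2.** *(i) If all the bounds are zero, then $Y$ is admissible if and only if $H$ is bipartite. In the row model, $Y$ is admissible if and only if $n\le2$, whatever the value of $p$.*

*(ii) If $H$ is a cycle of odd length $m$ with a common bound $\rho$, then $Y$ is inadmissible if and only if $\rho<\sin(\pi/2m)$.*

We prove the theorem at the end of this section, after two remarks and three lemmas.

**Remark 3.3.** Suppose that $H$ is an odd cycle of length $m$ with zero bounds. By Lovász (1979), every correlation matrix that vanishes on the edges of this cycle has largest eigenvalue at most $m\cos(\pi/m)/(1+\cos(\pi/m))$. It follows from Bock's calculation that $(1-a/\|Y\|^2)Y$ dominates $Y$ for $0<a<2m\tan^2(\pi/2m)$.

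That argument cannot give Theorem 3.1. The unit vectors $2^{-1/2}(1,e^{ij\pi(m-1)/m})\in\mathbb R\times\mathbb C$, $j=1,\dots,m$, have adjacent inner products $\sin^2(\pi/2m)$, and their Gram matrix already has the eigenvalue $m/2$.

**Remark 3.4.** Some hypothesis on $H$ is needed in part (ii). Let $H$ be the complete graph on four vertices, with a common bound $\rho\in[1/2,2/3)$. No cycle satisfies (3.1). Put $M=\max_j|x_j|$ and $f_j(x)=x_j/\{M(M-\rho|x_j|)\}$, and let $Df$ denote the Jacobian. The largest coordinate contributes $-1/(1-\rho)$ to $M^2\operatorname{tr}(R\,Df)$, and each other coordinate contributes at least $1$. The sum is positive, so Stein's identity shows that $Y-af(Y)$ dominates $Y$ for small $a>0$.

For part (i), label the cycle $1,\dots,m$, with indices modulo $m$, and write $\rho_j=\rho_{j,j+1}$. Let $\mathcal R$ be the compact set of all $m\times m$ correlation matrices, singular or not, with $|R_{j,j+1}|\le\rho_j$. Let $S$ be the unit sphere of $\mathbb R^m$. Let $\mathcal F$ be the space of $C^1$ maps $f:\mathbb R^m\setminus\{0\}\to\mathbb R^m$ such that $f(tx)=f(x)/t$ for $t>0$.

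The first two lemmas concern a probability measure $\mu$ on $S\times\mathcal R$ that satisfies
$$\int\operatorname{tr}\big(R\,Df(x)\big)\,d\mu(x,R)=0\quad\text{for all }f\in\mathcal F.\tag{3.2}$$
We denote by $Z\subseteq S$ the support of its first marginal. By inserting a cutoff, we see that (3.2) also holds for homogeneous fields that are defined only on a conical neighborhood of $Z$.

**Lemma 3.5.** *No point of $Z$ has $x_j=x_{j+1}=0$.*

The proof is given in Appendix A. We next make this conclusion quantitative. Define
$$W_j(x)=\left(\frac{x_j^2+x_{j+1}^2+2\rho_j|x_jx_{j+1}|}{1-\rho_j^2}\right)^{1/2}.$$

**Lemma 3.6.** *If $q^\top Rq\le1$ for all $R\in\mathcal R$, then $\langle q,x\rangle\le W_j(x)$ for every $x\in Z$ and every $j$.*

*Proof.* Let $W\ge W_j$ be a smooth function of $z=(x_j,x_{j+1})\ne0$ that is homogeneous of degree one. If $R^{(j)}$ is the corresponding $2\times2$ block of $R\in\mathcal R$, then $z^\top(R^{(j)})^{-1}z\le W_j^2$. Euler's relation and the Cauchy–Schwarz inequality give
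$$W=\langle\nabla W,x\rangle\le(\nabla W^\top R\nabla W)^{1/2}W_j,$$
so $\nabla W^\top R\nabla W\ge1$.

By Lemma 3.5, the maximum $\Lambda=\max_Z\langle q,x\rangle/W(x)$ exists. Suppose that $\Lambda>1$, and put $\psi(x)=\langle q,x\rangle-\Lambda W(x)$. Then $\max_Z\psi=0$, and the triangle inequality gives $\nabla\psi^\top R\nabla\psi\ge(\Lambda-1)^2$. Consider the field
$$f(x)=\Big(\frac{\psi(x)}{\|x\|}+\varepsilon\Big)_+^2\,\frac{\nabla\psi(x)}{\|x\|}.$$
On $Z$, it vanishes unless $-\varepsilon<\psi\le0$. Therefore, uniformly on $Z\times\mathcal R$,
$$\operatorname{tr}(R\,Df)=(\psi+\varepsilon)_+\big[2\nabla\psi^\top R\nabla\psi+O(\varepsilon)\big].$$
For small $\varepsilon>0$, this is nonnegative and has positive integral, contrary to (3.2). Hence $\Lambda\le1$. The result follows on letting $W$ approach $W_j$. ∎

For part (ii), we return to all $d$ coordinates.

**Lemma 3.7.** *If a correlation matrix $R_0$ of rank at most two satisfies the bounds, then $Y$ is admissible.*

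*Proof.* The case $d=1$ is classical, so let $d\ge2$. Suppose that $Y-f(Y)$ has risk at most $d$ throughout the model. Then $E\|f\|^2\le4d$, and $E\|f\|^2\le2E\langle f,Y-\theta\rangle$.

Integrate the last inequality against $\phi(\theta)^2d\theta$, where $\phi\in C_c^\infty(\mathbb R^d)$. If $\pi_R$ is the convolution of $\phi^2$ with $N_d(0,R)$, we obtain
$$\int\|f\|^2\pi_R\le-2\int\langle f,R\nabla\pi_R\rangle.$$
Two applications of the Cauchy–Schwarz inequality give
$$\int\|f\|^2\pi_R\le4\int\frac{\|R\nabla\pi_R\|^2}{\pi_R}\le16\int\|R\nabla\phi\|^2.\tag{3.3}$$
The matrices $(1-\varepsilon)R_0+\varepsilon I$ belong to the model. By Fatou's lemma, the inequality between the outer terms of (3.3) also holds for $R_0$.

Write $x=(x',x'')$ orthogonally, where $x'$ lies in a plane containing the range of $R_0$. Logarithmic cutoffs provide $\phi_k\in C_c^\infty(\mathbb R^2)$ with $0\le\phi_k\le1$, $\phi_k\to1$, and $\int\|\nabla\phi_k\|^2\to0$. Take $\phi(x)=\phi_k(x')\omega(x'')$, with $\omega$ any test function. Fatou's lemma now yields $\int\|f(x)\|^2\omega(x'')^2dx=0$. Hence $f=0$ almost everywhere. ∎

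*Proof of Theorem 3.1.* (i) Suppose that some $f\in\mathcal F$ satisfies $\operatorname{tr}(R\,Df)>0$ on $S\times\mathcal R$. By compactness and homogeneity, $\operatorname{tr}(R\,Df(x))\ge c\|x\|^{-2}$ for some $c>0$, while $\|f\|^2$ and $\|Df\|$ are $O(\|x\|^{-2})$. Since $m\ge3$, the identity
$$E\langle f(Y),Y-\theta\rangle=E\operatorname{tr}(R\,Df(Y))$$
of Stein (1981) applies to the coordinates on the cycle. By (2.1), $Y-af(Y)$ has strictly smaller risk throughout the model for small $a>0$.

Suppose, then, that no such $f$ exists. The functions $\operatorname{tr}(R\,Df(x))$ form a linear subspace of $C(S\times\mathcal R)$ that misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems provide a probability measure $\mu$ satisfying (3.2). We show that this contradicts (3.1).

There is an $x\in Z$ with $x_1=0$. Otherwise the field $f=-e_1/x_1$, for which $\operatorname{tr}(R\,Df)=x_1^{-2}$, would violate (3.2). Fix such an $x$, and put $w=\min_jW_j(x)>0$. Lemma 3.6, with $q=\pm e_j$, allows us to write
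$$|x_j|=w\cos\phi_j,\qquad\phi_j\in[0,\pi/2],\qquad\phi_1=\pi/2.$$
With $\gamma_j=\arcsin\rho_j$, we claim that
$$|\phi_j+\phi_{j+1}-\pi/2|\le\gamma_j.\tag{3.4}$$

The inequality $W_j(x)\ge w$ rearranges to
$$(\rho_j+\cos\phi_j\cos\phi_{j+1})^2\ge\sin^2\phi_j\sin^2\phi_{j+1}.$$
Thus $\cos(\phi_j+\phi_{j+1})\ge-\rho_j$, which is the upper bound in (3.4).

If the lower bound fails, choose $u>\phi_j$ and $v>\phi_{j+1}$ with $u+v=\pi/2-\gamma_j$. Let
$$q=\frac{\pm e_j\sin v\pm e_{j+1}\sin u}{\sin(u+v)},$$
with the signs of $x_j$ and $x_{j+1}$. We have $\cos(u+v)=\rho_j$ and
$$\sin^2u+\sin^2v+2\cos(u+v)\sin u\sin v=\sin^2(u+v),$$
so $q^\top Rq\le1$ on $\mathcal R$. However,
$$\langle q,x\rangle>w\,\frac{\sin v\cos u+\sin u\cos v}{\sin(u+v)}=w,$$
contrary to Lemma 3.6. This proves (3.4).

Since $m$ is odd,
$$\frac\pi2=2\phi_1-\frac\pi2=\sum_{j=1}^m(-1)^{j+1}\Big(\phi_j+\phi_{j+1}-\frac\pi2\Big)\le\sum_{j=1}^m\gamma_j,$$
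which is the required contradiction.

(ii) Fix a balanced orientation. We seek real numbers $t_j$ such that
$$|t_k-t_j-\pi/2|\le\arcsin\rho_{jk}\quad\text{for every arc }j\to k.$$
A system of difference constraints is solvable if and only if it has no negative cycle. Here this means that $\sum_{e\in C}\arcsin\rho_e\ge b(C)\pi/2$ for every cycle $C$, where $b(C)$ is the absolute difference between its numbers of forward and backward edges.

We have $b(C)=0$ for even cycles and $b(C)=1$ for odd cycles, so the system is solvable. The matrix $R_0=(\cos(t_j-t_k))$ has rank at most two and satisfies the bounds. Lemma 3.7 completes the proof. ∎

## 4 Shrinkage estimation for the Poisson family

Suppose that vertex $3$ is adjacent to vertices $1$ and $2$, and put $\rho=\max(\rho_{13},\rho_{23})$. Nothing is assumed about the dependence between $Y_1$ and $Y_2$, which may even be equal. We modify only these three coordinates, so we take $d=3$ in the construction.

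Let $h(k)=\sum_{i=1}^k1/i$, with $h(0)=0$. Put $K=86/(1-\rho)$ and $L(k)=B+h(k)$, where $B$ is a constant. For a nonzero $y\in\mathbb N_0^3$, write $M=\max_jy_j$. When $y_1\ge y_2$, define
$$\begin{aligned}
v_1(y)&=10h(y_1)+8h(y_1-y_2),\\
v_2(y)&=4h(y_2)+8h(y_1)-8h(y_1-y_2),\\
v_3(y)&=21h(y_3),
\end{aligned}$$
and
$$g_j(y)=\frac{6\cdot\mathbb 1\{j=1\}}{L(M)}+\frac{v_j(y)+Ky_j/M}{L(M)^2}.\tag{4.1}$$
All these quantities are nonnegative.

Let $\Omega=\{y:\min_jy_j\ge1,\ y_1\ne y_2\}$. Set $f=g$ on the part of $\Omega$ where $y_1>y_2$. On the rest of $\Omega$, define $f$ by interchanging the indices $1$ and $2$. Set $f=0$ outside $\Omega$.

**Theorem 4.1.** *There is a constant $B_0(\rho)$ such that, if $B\ge B_0(\rho)$ and $0<a<1/2322$, then $Y-af(Y)$ dominates $Y$ in the Poisson model. The improvement is strict whenever $P(Y\in\Omega)>0$.*

**Corollary 4.2.** *If $H$ is connected, then $Y$ is inadmissible in the Poisson model if and only if $d\ge3$. In the row model with $n\ge2$, it is inadmissible if and only if $np\ge3$.*

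**Remark 4.3.** When the bounds are zero, every dominating estimator must leave $y$ unchanged on the plane $y_1=y_2$. Indeed, the submodel $Y_1=Y_2$ is a problem with two independent Poisson means. The terms in $h(y_1-y_2)$ supply a third source of gain off this plane, and Lemma 4.5 shows that switching the correction off on the plane costs nothing on average.

For a map $u$ with values in $\mathbb R^3$, write $u_T=\sum_{j\in T}u_j$ and
$$\Delta u=\sum_TX_T\big[u_T(Y)-u_T(Y-1_T)\big],$$
omitting terms with $X_T=0$. Applying the Poisson identity of Hudson (1978) to each $X_T$ gives
$$E\langle f(Y),Y-\theta\rangle=E(\Delta f).\tag{4.2}$$

Let $\mathcal J_+=\{\{1\},\{1,3\}\}$ and $\mathcal J_-=\{\{2\},\{2,3\}\}$. These are the shocks that raise and lower $Y_1-Y_2$. Define
$$\begin{aligned}
S_1&=\mathbb 1\{Y\in\Omega,\ Y_1>Y_2\}\,\Delta g+(1\leftrightarrow2),\\
S_2&=\mathbb 1\{Y\in\Omega,\ Y_1=Y_2+1\}\sum_{T\in\mathcal J_+}X_Tg_T(Y-1_T)+(1\leftrightarrow2),\\
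S_3&=\mathbb 1\{Y_1=Y_2\}\sum_{T\in\mathcal J_+\cup\mathcal J_-}X_Tf_T(Y-1_T),
\end{aligned}$$
where $(1\leftrightarrow2)$ denotes the preceding term with the two indices interchanged. Also put $A=E[\mathbb 1_\Omega(Y)L(M)^{-2}]$.

**Lemma 4.4.** *If $B$ is sufficiently large in terms of $\rho$, then $E(S_1)\ge A/4$ throughout the model.*

**Lemma 4.5.** *If $B$ is sufficiently large in terms of $\rho$, then $E(S_2)\ge E(S_3)$ throughout the model.*

The lemmas are proved in Appendices B and C.

*Proof of Theorem 4.1.* Suppose that $Y\in\Omega$, $Y_1>Y_2$ and $X_T\ge1$. Then $f(Y-1_T)$ is either $g(Y-1_T)$ or zero, and it is zero if $Y_1=Y_2+1$ and $T\in\mathcal J_+$. The case $Y_2>Y_1$ is symmetric, and outside $\Omega$ we have $\Delta f=-S_3$. Hence
$$\Delta f\ge S_1+S_2-S_3,$$
and the lemmas give $E(\Delta f)\ge A/4$.

For $B\ge K$, the components of $L(M)g$ are at most $24$, $12$ and $21$, so $E\|f\|^2\le1161A$. By (2.1) and (4.2), the difference of the risks is at most $(1161a^2-a/2)A$. ∎

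*Proof of Corollary 4.2.* A connected graph on three or more vertices has a vertex of degree at least two, so Theorem 4.1 applies.

For $d\le2$, $Y$ is admissible in the submodel with independent coordinates (Peng, 1975; Brown and Hwang, 1982). By strict convexity of the loss, any estimator that is as good as $Y$ in that submodel equals $Y$ on all of $\mathbb N_0^d$.

Finally, the graph of the row model is connected when $n\ge2$. ∎

## 5 Shrinkage estimation for the gamma family

For gamma variables, the best multiple of $Y$ is $kY$, where $k=\lambda/(\lambda+1)$. This estimator is admissible when $d=1$ (Karlin, 1958), so it is the appropriate benchmark.

Suppose that $12$ is an edge with bound $\rho$. Set $g_j=0$ for $j>2$, and
$$(g_1,g_2)=\begin{cases}(Y_2,\ Y_2/k),&Y_1>Y_2,\\ (Y_1/k,\ Y_1),&Y_1\le Y_2.\end{cases}$$

**Theorem 5.1.** *For every $\lambda>0$ and $0<a<k^3(1-\rho)/(\lambda+1)$, the estimator $kY+ag$ has strictly smaller risk than $kY$ throughout the gamma model. Consequently, if $H$ is connected, then $kY$ is inadmissible if and only if $d\ge2$.*

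The theorem rests on an exact identity, which we prove in Appendix D.

**Proposition 5.2.** *If $r=\mathrm{Corr}(Y_1,Y_2)<1$, then*
$$E\langle g,\theta-kY\rangle=\frac{(1-r)\,\theta_1\theta_2}{\lambda+1}.$$

*Proof of Theorem 5.1.* We have $\|g\|^2\le2k^{-2}Y_1Y_2$ and $E(Y_1Y_2)=\theta_1\theta_2(1+r/\lambda)\le\theta_1\theta_2/k$. By Proposition 5.2, the difference of the risks is
$$a^2E\|g\|^2-2aE\langle g,\theta-kY\rangle\le2a\theta_1\theta_2\Big(\frac a{k^3}-\frac{1-\rho}{\lambda+1}\Big)<0.\qquad∎$$

# Appendix

## A Proof of Lemma 3.5

Take $j=1$ and write $\rho=\rho_1$. Define a measure $\nu$ on $\mathbb R^m\times\mathcal R$ by
$$\int F\,d\nu=\iint_0^\infty F(tx,R)\,t\,dt\,d\mu(x,R).$$
Then $\nu(\|x\|\le r)=r^2/2$. If $\varphi$ is a $C^1$ field with compact support in $\mathbb R^m\setminus\{0\}$, then $f(x)=\int_0^\infty\varphi(tx)\,dt$ belongs to $\mathcal F$, and (3.2) becomes
$$\int\operatorname{tr}(R\,D\varphi)\,d\nu=0.\tag{A.1}$$
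Cutting off a ball of radius $\varepsilon$ about the origin produces an error $O(\varepsilon)$. Hence (A.1) holds for all compactly supported Lipschitz fields that are $C^1$ away from the origin.

Put $\sigma=x_1+x_2$ and $\tau=x_1-x_2$. For $z\in\mathbb Z^2$, let
$$I(z;a,b)=\nu\big\{(\sigma,\tau)\in z+[0,1)^2,\ a\le\|x\|\le b\big\}.$$
With $C=\sqrt m/(1-\rho)$ and $\kappa=4/(1-\rho)^2$, we first prove that
$$I(z;a,b)\le\kappa\,I(z';a-\ell,b+\ell),\qquad\ell=C(\|z-z'\|_1+2).\tag{A.2}$$

Let $\xi=e_1+e_2$. Because $R$ has unit diagonal,
$$\nabla\tau^\top R\xi=0,\qquad\nabla\sigma^\top R\xi=2+2R_{12}\in[2-2\rho,4],\qquad\|R\xi\|\le2\sqrt m\le C\,\nabla\sigma^\top R\xi.$$
Fix integers $s<s'$ and $t$. Let $w\ge0$ be smooth with compact support, and let $k\ge0$ be smooth, nondecreasing, and zero on $(-\infty,-1]$. Define
$$u(\sigma)=\int_{\sigma-s'}^{\sigma-s}w,\qquad\chi(x)=k\big(\|x\|-a+C(\sigma-s)\big)\,k\big(b-\|x\|+C(\sigma-s)\big).$$
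Then $u\ge0$ and $\nabla\chi^\top R\xi\ge0$. Applying (A.1) to $\varphi=u(\sigma)w(\tau-t)\chi(x)\xi$, we obtain
$$\int\big[w(\sigma-s)-w(\sigma-s')\big]\,w(\tau-t)\,\chi\,(2+2R_{12})\,d\nu\le0.$$
Let $w\to\mathbb 1_{[0,1)}$ and $k\to\mathbb 1_{[0,\infty)}$ pointwise and boundedly, with the supports of the $w$ bounded. This gives
$$I((s,t);a,b)\le\frac2{1-\rho}\,I\big((s',t);\,a-C(s'-s+1),\,b+C(s'-s+1)\big).$$
The same argument applies with $-\sigma$, $\tau$ or $-\tau$ in the role of $\sigma$. Moving first in $\sigma$ and then in $\tau$ proves (A.2).

Now take $z=0$, $a=0$ and $b=N$ in (A.2), and sum over $z'\in\{0,\dots,N-1\}^2$. The squares are disjoint, so
$$N^2I(0;0,N)\le\kappa\,\nu\big(\|x\|\le(1+2C)N\big)=\tfrac12\kappa(1+2C)^2N^2.$$
It follows that
$$I(0;0,\infty)<\infty.\tag{A.3}$$

Suppose that $Z$ contains a point with $\sigma=\tau=0$. Then $\eta=\mu\{|\sigma|+|\tau|<1/(8C)\}$ is positive. The set
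$$\{N\le\|x\|\le2N,\ |\sigma|+|\tau|\le N/(4C)\}$$
has $\nu$-measure at least $3\eta N^2/2$. Its projection to the $(\sigma,\tau)$-plane is covered by $O(N^2)$ squares with $\|z\|_1\le N/(4C)+2$.

Thus, for every large $N$, one of these squares has $I(z;N,2N)\ge\eta'$, where $\eta'>0$ does not depend on $N$. Applying (A.2) with $z'=0$ gives $I(0;N/2,3N)\ge\eta'/\kappa$ for all large $N$. This contradicts (A.3). ∎

## B Proof of Lemma 4.4

Let $N_{jk}=\sum_{T\ni j,k}X_T$, so that $N_{jj}=Y_j$ and $E(N_{jk})=\mathrm{Cov}(Y_j,Y_k)$. Put $\rho'=(1+\rho)/2$, and note that $K(1-\rho')=43$. For an integer $m_0$ to be chosen, define the event
$$\mathcal B=\{M\ge m_0,\ \max(N_{13},N_{23})>\rho'M\}.$$
We assume that $B\ge4(h(m_0)+K)$, which implies $B\ge K+1$ and $B\ge100$.

*Step 1: a pointwise bound.* We show that, on $\{Y\in\Omega,\ Y_1>Y_2\}$,
$$L(M)^2\Delta g\ge\tfrac12-51\cdot\mathbb 1_{\mathcal B}.\tag{B.1}$$
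On this event $M\ge2$. Put $X_\pm=\sum_{T\in\mathcal J_\pm}X_T$ and $D=Y_1-Y_2=X_+-X_-$. Direct differencing gives
$$\Delta v=10+\frac{8X_+}D+4+\frac{8N_{12}}{Y_1}+\frac{8X_-}{D+1}+21\ge43+\frac{8N_{12}}{Y_1}.$$

Choose $i\in\{1,3\}$ with $Y_i=M$, and put $q_j=N_{ij}/M$. The maximum coordinate of $Y-1_T$ is at least $M_T=M-\mathbb 1\{i\in T\}$. Since (4.1) is decreasing in $M$, we may use $M_T$ to bound $g(Y-1_T)$ from above. For the terms containing $K$,
$$\sum_{T\ni j}X_T\Big[\frac{Y_j}M-\frac{Y_j-1}{M_T}\Big]=\frac{Y_j-N_{ij}}M+\frac{N_{ij}(M-Y_j)}{M(M-1)}\ge\frac{Y_j}M(1-q_j)\ge q_j(1-q_j).$$

It remains to account for the change in $L$. Put $\ell=L(M)/L(M-1)$. Then $\ell\le1.01$ and $\ell^2-1\le2\ell/\{ML(M-1)\}$. Also $v_T(Y-1_T)\le\kappa_Th(M)$, where
$$(\kappa_1,\kappa_2,\kappa_3,\kappa_{12},\kappa_{13},\kappa_{23},\kappa_{123})=(18,12,21,22,39,33,43).$$
The terms containing $K$ add at most $|T|K\le\kappa_TK$ to this numerator. Define
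$$\beta=\frac{\ell\,(h(M)+K)}{L(M-1)}\le1.01,\qquad\bar\kappa=\frac1M\sum_{T\ni i}\kappa_TX_T\le43.$$
Collecting the terms, we obtain
$$L(M)^2\Delta g\ge43+\frac{8N_{12}}{Y_1}+K\sum_jq_j(1-q_j)-6\ell q_1-2\beta\bar\kappa.\tag{B.2}$$

The right-hand side of (B.2) is always at least $-50$. If $M<m_0$, then $\beta\le1/3$, and it exceeds $1/2$. Suppose, finally, that $N_{13},N_{23}\le\rho'M$.

If $i=1$, then $q_1=1$, $N_{12}/Y_1=q_2$, $\bar\kappa=18+4q_2+21q_3$, and $K(1-q_3)\ge43$. The right-hand side is at least
$$43+8q_2+43q_3-1.01(42+8q_2+42q_3)\ge\tfrac12.$$

If $i=3$, then $\bar\kappa\le21+18q_1+12q_2$, and $K(1-q_j)\ge43$ for $j=1,2$. The right-hand side is at least
$$43+43q_1+43q_2-1.01(42+42q_1+24q_2)\ge\tfrac12.$$

This proves (B.1). The case $Y_2>Y_1$ is symmetric.

*Step 2: the exceptional event.* By (B.1), it suffices to choose $m_0$, depending only on $\rho$, so that
$$E\big[\mathbb 1_\Omega\mathbb 1_{\mathcal B}L(M)^{-2}\big]\le A/204.\tag{B.3}$$
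Since $A$ may be arbitrarily small, we need a relative estimate.

Let $U=\sum_TX_T$ and $s=E(U)$. For a vector of counts $\omega=(\omega_T)$, write $\binom X\omega=\prod_T\binom{X_T}{\omega_T}$ and $p_\omega=\prod_Tc_T^{\omega_T}/\omega_T!$. For every $\Phi\ge0$,
$$E\Big[\binom X\omega\Phi(X)\Big]=p_\omega\,E\,\Phi(X+\omega).\tag{B.4}$$

Let $\mathcal W$ be the finite set of $\omega$ with $\sum_T\omega_T\le5$ and $\sum_T\omega_T1_T\in\Omega$. If $Y\in\Omega$, then $X\ge\omega$ for some $\omega\in\mathcal W$. For instance, if $Y_1>Y_2$, select a shock containing $2$ and a shock containing $3$. Then add at most three shocks from $\mathcal J_+$, until the first coordinate exceeds the second. Therefore (B.4) gives
$$E\big[\mathbb 1_\Omega\mathbb 1_{\mathcal B}L(M)^{-2}\big]\le B^{-2}\sum_{\omega\in\mathcal W}p_\omega P(X+\omega\in\mathcal B).\tag{B.5}$$

Fix $\omega\in\mathcal W$. The observation generated by $X+\omega$ lies outside $\Omega$ only if $X_+-X_-$ takes one specified nonzero value. This has probability at most $1/e$, because a Poisson variable takes any given positive value with probability at most $1/e$. Also $P(U>3s)\le1/3$. On $\Omega$ we have $\binom X\omega\le U^5$ and $L(M)\le2BU$. Since $1-1/e-1/3>1/4$, another application of (B.4) gives
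$$A\ge\frac{p_\omega}{16B^2(3s+5)^7}.\tag{B.6}$$

Put $\eta=(1-\rho)/12$ and, for $j=1,2$,
$$V_j=N_{j3}-\tfrac\rho2(Y_j+Y_3)-\eta U.$$
This is a linear function of $X$ with coefficients in $[-1,1]$. The correlation bound gives $E(N_{j3})\le\rho(\theta_j+\theta_3)/2$, so $E(V_j)\le-\eta s$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we find that $Ee^{\eta V_j/2}\le e^{-\eta^2s/4}$.

Since $U\le3M$, on $\mathcal B$ one of the $V_j$ is at least $3\eta m_0$. Adding $\omega$ changes $V_j$ by at most $5$. Hence, by Markov's inequality,
$$P(X+\omega\in\mathcal B)\le2\exp\Big\{\frac\eta2(5-3\eta m_0)-\frac{\eta^2s}4\Big\}.\tag{B.7}$$

The function $(3s+5)^7e^{-\eta^2s/4}$ is bounded for $s\ge0$. Thus (B.5)–(B.7) imply (B.3) for a sufficiently large $m_0$, independently of $B$ and of the $c_T$. ∎

## C Proof of Lemma 4.5

For $y$ with $y_1=y_2$, define
$$\begin{aligned}
G(y)&=\sum_{T\in\mathcal J_+\cup\mathcal J_-}c_T\,\mathbb 1_\Omega(y+1_T)\big[g_1(y)+\mathbb 1\{3\in T\}g_3(y)\big],\\
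G^*(y)&=\sum_{T\in\mathcal J_+,\,T'\in\mathcal J_-}c_Tc_{T'}\,G(y+1_T+1_{T'}),\\
F(y)&=\sum_{T\in\mathcal J_+,\,T'\in\mathcal J_-}c_Tc_{T'}\big[f_T(y+1_{T'})+f_{T'}(y+1_T)\big],
\end{aligned}$$
with $G(0)=0$. Write $E_0(\cdot)$ for $E(\,\cdot\,\mathbb 1\{Y_1=Y_2\})$.

By (B.4), $E(S_2)=E_0\,G(Y)$. On the event $X_+=X_-\ge1$, we have $\sum_{T,T'}X_TX_{T'}=X_+^2$. Using (B.4) to remove one shock from each of $\mathcal J_+$ and $\mathcal J_-$, we obtain
$$E(S_2)\ge E_0\frac{G^*(Y)}{(X_++1)^2},\qquad E(S_3)=E_0\frac{F(Y)}{X_++1}.$$
Averaging the two expressions for $E(S_2)$ and applying the arithmetic–geometric mean inequality gives
$$E(S_2)\ge E_0\frac{\sqrt{G(Y)G^*(Y)}}{X_++1}.$$
It therefore suffices to prove that $\sqrt{GG^*}\ge F$ at every $y$ with $y_1=y_2$.

Let $c_\pm=E(X_\pm)$. If $y_1=0$ or $c_+c_-=0$, then $F(y)=0$. Otherwise, let $L$ be the value of $L(M)$ at $y$, and put
$$\alpha_1=6+\frac{10h(y_1)}L,\qquad\alpha_2=\frac{12h(y_1)}L,\qquad\alpha_3=\frac{21h(y_3)}L.$$
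Then $\alpha_1\ge6$, $\alpha_1-\alpha_2\ge4$, and $0\le\alpha_3\le21$.

Every point at which $g$ is evaluated in $G$, $G^*$ or $F$ differs from $y$ by at most $2$ in each coordinate, and its first two coordinates differ by at most $1$. At these points, (4.1) gives $|Lg_j-\alpha_j|\le\varepsilon$, where $\varepsilon=O(K/B)$ uniformly in $y$. Put $\alpha=\alpha_1-2\varepsilon$ and $\alpha'=\alpha_2+2\varepsilon$.

Suppose first that $y_3\ge1$. Let $q=c_{13}/c_+$ and $q'=c_{23}/c_-$. All the indicators of $\Omega$ equal one, so
$$\begin{aligned}
L\sqrt{GG^*}&\ge\sqrt{c_+c_-}\,\big[c_+(\alpha+q\alpha_3)+c_-(\alpha+q'\alpha_3)\big]\\
&\ge2c_+c_-\sqrt{(\alpha+q\alpha_3)(\alpha+q'\alpha_3)},
\end{aligned}$$
whereas $LF\le c_+c_-[2\alpha'+(q+q')\alpha_3]$. Consequently,
$$\begin{aligned}
\frac{L(\sqrt{GG^*}-F)}{c_+c_-}&\ge2(\alpha-\alpha')-\big(\sqrt{\alpha+21}-\sqrt\alpha\big)^2\\
&\ge8-\big(\sqrt{27}-\sqrt6\big)^2-O(\varepsilon).
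\end{aligned}$$
Since $(\sqrt{27}-\sqrt6)^2<7.6$, this is positive for large $B$.

Suppose next that $y_3=0$, so that $\alpha_3=0$. Put $\Xi=c_+c_{23}+c_-c_{13}$ and $b=c_{13}c_{23}$, and note that $\Xi\ge2b$. We have
$$LF\le\alpha'\Xi,\qquad LG\ge\alpha(c_{13}+c_{23}),\qquad LG^*\ge\alpha(c_++c_-)(\Xi-b).$$
Moreover, $(c_{13}+c_{23})(c_++c_-)\ge\Xi+2b$, and $(\Xi+2b)(\Xi-b)\ge\Xi^2$. Hence $L\sqrt{GG^*}\ge\alpha\Xi\ge LF$ for large $B$. ∎

## D Proof of Proposition 5.2

The Laplace transform of $(Y_1,Y_2)$ is $(1+c_1s_1+c_2s_2+c_{12}s_1s_2)^{-\lambda}$. Thus $\theta_j=\lambda c_j$ and $r=1-c_{12}/(c_1c_2)$, so that $c_{12}>0$. For $V=Y_2-Y_1$,
$$Ee^{sV}=P(s)^{-\lambda},\qquad P(s)=1+(c_1-c_2)s-c_{12}s^2.$$
Since $\operatorname{Re}P(i\omega)=1+c_{12}\omega^2$, this formula and those below extend analytically to the imaginary axis. The characteristic function of $V$ tends to zero, so $V\ne0$ almost surely.

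The quantity $\langle g,\theta-kY\rangle$ equals $A_+$ when $V>0$ and $A_-$ when $V<0$, where
$$\begin{aligned}
A_+&=Y_1(\theta_1-kY_1)/k+Y_1(\theta_2-kY_2),\\
A_-&=Y_2(\theta_1-kY_1)+Y_2(\theta_2-kY_2)/k.
\end{aligned}$$
Because $E(Y_j^2)=\theta_j^2/k$ and $E(Y_1Y_2)=\theta_1\theta_2(1+r/\lambda)$, both $A_+$ and $A_-$ have mean $(1-r)\theta_1\theta_2/(\lambda+1)$. It remains to prove that $E(Q\operatorname{sgn}V)=0$, where
$$Q=A_+-A_-=Y_2^2-Y_1^2+\lambda c(Y_1-Y_2)+c_1Y_1-c_2Y_2,\qquad c=c_1+c_2.$$

Put $P_1=c_1-c_{12}s$ and $P_2=c_2+c_{12}s$. Differentiating the Laplace transform and setting $(s_1,s_2)=(s,-s)$ gives
$$E(Y_je^{sV})=\lambda P_jP^{-\lambda-1},\qquad E(Y_j^2e^{sV})=\lambda(\lambda+1)P_j^2P^{-\lambda-2}.$$
We have $P_1+P_2=c$, $P_1-P_2=P'$, and $c_1P_1-c_2P_2=c(P-1)/s$. Therefore
$$E(Qe^{sV})=\lambda c\Big[-(\lambda+1)P'P^{-\lambda-2}+\lambda P'P^{-\lambda-1}+\frac{P-1}sP^{-\lambda-1}\Big]=-\lambda c\,s\,\Psi'(s),$$
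where $\Psi(s)=(P^{-\lambda}-P^{-\lambda-1})/s$.

The function $\Psi$ is analytic along the imaginary axis, including at $0$, and tends to zero at both ends of that axis. Hence
$$\int_{-N}^N\frac{E[Q\sin(\omega V)]}\omega\,d\omega=-\lambda c\,\operatorname{Re}\int_{-N}^N\Psi'(i\omega)\,d\omega\longrightarrow0$$
as $N\to\infty$. The truncated sine integrals are uniformly bounded, so the left-hand side tends to $\pi E(Q\operatorname{sgn}V)$ by dominated convergence. Thus $E(Q\operatorname{sgn}V)=0$. ∎
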